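# What the spectrum of the signal transition operator reveals about fully-connected Gaussian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully-connected network with Gaussian weights and biases, a linear operator carries the distribution of the squared signal norm from one layer to the next. Burkholz and Dubatovka conjectured that its spectrum could say more about trainability than the average spectrum of the input-output Jacobian. We study what this spectrum determines. Our class of ensembles contains tanh, ELU and ReLU networks with positive bias variance and a mean field fixed point. Within it, we classify all pairs that forget the input norm at the same exponential rate in every architecture. For bounded activations, this rate is the modulus of the second eigenvalue. Unless the activation is of (leaky) ReLU type, the rates determine its square up to rescaling, exchanging the values at $x$ and $-x$, and one additive constant. Among such activations that vanish at zero, they determine the exact law of the Jacobian's singular values at all widths and depths.

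Two constructions mark the limits. The additive constant can turn exploding into vanishing gradients without changing any operator. Furthermore, the leading eigenvalues of finitely many operators do not bound gradient growth, even among smooth increasing activations that are uniformly close to tanh.

## 1 Introduction

An initialisation has to be chosen before training starts, so it is usually judged by properties of the random network ensemble it creates. Mean field theory does this at infinite width. It separates an ordered phase with vanishing gradients from a chaotic phase with exploding gradients (Poole et al., 2016; Schoenholz et al., 2017), and it links the average spectrum of the input-output Jacobian to training speed (Pennington et al., 2017). Burkholz and Dubatovka (2018, 2019) proposed an object that is exact at finite width: the operator that advances the distribution of the squared signal norm. They computed eigenfunctions for rectified linear units (ReLUs) and conjectured that the spectrum of this operator could be a better guide to trainability than the average Jacobian spectrum.

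Much has since been learned about finite width. For linear and ReLU networks, output distributions are known in closed form (Zavatone-Veth and Pehlevan, 2021; Noci et al., 2021), and gradients reduce to products of independent random matrices (Hanin and Nica, 2020). For general activations, there are expansions in the inverse width (Yaida, 2020; Hanin, 2024) and a first-order calculation of the shift of the edge of chaos (Caesar, 2026). Yet, these works compute statistics of a given activation. The conjecture raises the converse question: does the spectrum of the transition operator contain the information in the Jacobian spectrum at all? To our knowledge, this question has remained open.

We answer it for the ensembles specified in Assumptions 1 below. At a single choice of the weight and bias variances, one number per architecture determines the transition operator up to scaling, with the sole exception of ensembles of ReLU type. Among activations that vanish at zero, the operator in turn determines the law of the Jacobian's singular values. For bounded continuous activations, a single layer suffices if the variances may vary. We then show by examples that neither the condition at zero nor the infinite amount of data can be dropped. All results concern networks at initialisation.

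## 2 Background and notation

A network with input width $N_0$ and *architecture* $\mathbf N=(N_1,\dots,N_L)$ is defined by

$$\mathbf x^{(l)}=\phi(\mathbf h^{(l)}),\qquad \mathbf h^{(l)}=\mathbf W^{(l)}\mathbf x^{(l-1)}+\mathbf b^{(l)},\qquad l=1,\dots,L.$$

The weights $w^{(l)}_{ij}\sim\mathcal N(0,\sigma_w^2/N_{l-1})$ and biases $b^{(l)}_i\sim\mathcal N(0,\sigma_b^2)$ are independent, with $\sigma_w>0$ and $\sigma_b\ge0$. We call $(\phi,\sigma_w,\sigma_b)$ an *ensemble* and mark the quantities of a second ensemble with a tilde. The Jacobian is $J=\partial\mathbf x^{(L)}/\partial\mathbf x^{(0)}$. Its *gain* in a fixed direction $v\neq0$ is

$$\Gamma_L=\frac{|Jv|^2/N_L}{|v|^2/N_0}.$$

Put $\Psi(x)=\sigma_b^2+\sigma_w^2\phi(x)^2$, and let $I$ be the closure of the range of $\Psi$. The variable $q_l=\sigma_b^2+\sigma_w^2|\mathbf x^{(l)}|^2/N_l$ is the conditional variance of the next pre-activations. It forms a Markov chain, in which a layer of width $N$ sends $q$ to

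$$F_N(q)=\frac1N\sum_{i=1}^N\Psi(\sqrt q\,Z_i).$$

Here and below, $Z,Z_1,Z_2,\dots$ are independent standard normal variables. Let $T_N$ be the transition operator of this step, acting on finite signed measures on $I$. Up to an affine change of variable, it is the operator of Burkholz and Dubatovka (2018). We write $T_{\mathbf N}=T_{N_L}\cdots T_{N_1}$ and define the *forgetting rate*

$$\lambda(\mathbf N)=\lim_{n\to\infty}\left(\sup_{p\ne p'}\frac{W_1(T_{\mathbf N}^np,\,T_{\mathbf N}^np')}{W_1(p,p')}\right)^{1/n}.$$

The supremum runs over probability measures on $I$ with finite mean, and $W_1$ is the Wasserstein distance. For the bounded activations in Assumptions 1, $T_{\mathbf N}$ is compact and $\lambda(\mathbf N)$ is the second largest modulus of its eigenvalues (Lemma 2). Eigenvalues are always counted with algebraic multiplicity.

Mean field theory replaces $F_N$ by the length map $V(q)=\mathbb E\,\Psi(\sqrt qZ)$. If $V$ has an attracting fixed point $q^*$, the predicted rate is $\mu^L$ with $\mu=V'(q^*)$ (Schoenholz et al., 2017). Anything the rates reveal beyond the single number $\mu$ is thus an effect of finite width.

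Our question is an inverse spectral problem in the spirit of Kac (1966), and the main proof borrows three ideas. High powers of one operator isolate matrix coefficients of another, as in rigidity theorems for group representations (Bridgeman et al., 2015). Asymptotic expansions of eigenvalues reveal Taylor coefficients, as in semiclassical inverse problems (Guillemin and Uribe, 2007). Products along cycles determine an irreducible matrix up to diagonal similarity (Engel and Schneider, 1973).

## 3 Theoretical results

Our main theorem concerns the following class.

**Assumptions 1.** An ensemble is *admissible* if $\phi$ is Lipschitz and the functions $\Psi_\pm(t)=\Psi(\pm\sqrt t)$, $t\ge0$, satisfy:

- (a) $\Psi(0)>0$. Both $\Psi_\pm$ are non-decreasing and Lipschitz, and they have derivatives $a_\pm$ at $t=0$ with $a_++a_->0$.
- (b) $\Psi$ is bounded, or both $\Psi_\pm$ are concave.
- (c) $V$ has exactly one fixed point $q^*$, and $\mu=V'(q^*)<1$.

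It is of *ReLU type* if both $\Psi_\pm$ are affine.

If $\phi(0)=0$ and $|\phi|$ is concave on each half-line, then $\Psi_\pm$ and $V$ are concave. For $\sigma_b>0$, the class therefore contains tanh, erf, softsign, hard tanh and clipped ReLUs with every $\sigma_w$. It also contains ELU, SELU and (leaky) ReLUs whenever $V$ has a fixed point. Condition (c) does not follow from monotonicity alone (Wolinski and Arbel, 2022). All proofs are given in the supplementary material.

### 3.1 Recovering the operator from forgetting rates

We call two ensembles *equivalent with factor* $s>0$ if

$$\{\tilde\Psi(\sqrt s\,x),\ \tilde\Psi(-\sqrt s\,x)\}=\{s\Psi(x),\ s\Psi(-x)\}\qquad\text{for all }x\in\mathbb R.\tag{1}$$

Then $\tilde F_N(sq)$ has the law of $sF_N(q)$, so the operators agree after rescaling $q$.

**Theorem 1.** *Let $\mathcal W$ be any infinite set of widths. Two admissible ensembles satisfy $\lambda(\mathbf N)=\tilde\lambda(\mathbf N)$ for all architectures with widths in $\mathcal W$ if and only if*

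1. *they are equivalent, or*
2. *both are of ReLU type and $\mu=\tilde\mu$.*

The theorem uses one spectral value per architecture and keeps the variances fixed. It requires no smoothness beyond Assumptions 1. For instance, suppose an admissible ensemble has a non-decreasing activation with $\tilde\phi(0)=0$ and shares its rates with a tanh ensemble that has $\sigma_b>0$. Then $\tilde\phi(x)=\alpha\tanh(x/\sqrt s)$ for some $\alpha,s>0$.

### 3.2 Recovering the Jacobian

The operators describe only the forward pass, and Equation (1) allows the two values to be exchanged for some $x$ and not for others. The singular values of the Jacobian turn out to be insensitive to this freedom.

**Theorem 2.** *Let two ensembles with Lipschitz activations and $\inf\Psi>0$ be equivalent with factor $s$, and assume $\tilde\sigma_b^2=s\sigma_b^2$. Put $\alpha=\sqrt s\,\sigma_w/\tilde\sigma_w$. For every architecture and every input $\mathbf x\ne0$, the networks can be coupled so that almost surely*

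$$\tilde J(\alpha\mathbf x)=S\,J(\mathbf x),$$

*where $S$ is a random diagonal matrix with entries $\pm1$. In particular, the singular values have the same joint law.*

If $\phi(0)=\tilde\phi(0)=0$, the condition on the biases is just Equation (1) at $x=0$. Consider therefore the admissible ensembles whose activation vanishes at zero and which are not of ReLU type. Among these, the forgetting rates determine the law of the Jacobian spectrum at every finite width and depth, and with it the average spectrum. In this sense, the spectrum of the transition operator is at least as informative.

#### 3.2.1 Rectified linear units

The one exception is the family for which the operator was first analysed. For ReLU type, $\lambda(\mathbf N)=\mu^L$ holds exactly at all widths. If also $\phi(0)=0$, then $\mathbb E\,\Gamma_L=\mu^L$, so the rates still determine the mean gain. They no longer determine the law of $J$. A linear network and a ReLU network with the same $\mu$ have the same rates, but only the second has $J=0$ with positive probability.

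### 3.3 A single layer with varying parameters

Alternatively, one can fix the width and follow the spectrum as the variances change. This version also covers activations outside Assumptions 1, such as the logistic function.

**Theorem 3.** *Fix $N\ge1$. Let $\phi,\tilde\phi$ be bounded and continuous, with non-constant squares. Suppose that $T_N$ and $\tilde T_N$, formed with the same $(\sigma_w,\sigma_b)$, have the same sum of eigenvalues for all $(\sigma_w,\sigma_b)$ in a non-empty open subset of $(0,\infty)^2$. Then*

$$\{\tilde\phi(x)^2,\tilde\phi(-x)^2\}=\{\phi(x)^2,\phi(-x)^2\}\qquad\text{for all }x.$$

If both activations are Lipschitz, Theorem 2 then applies with $s=1$ for all positive variances.

## 4 Examples: Equal spectra with different gradients

### 4.1 Moving the bias into the activation

The operators see only the sum $\Psi(0)=\sigma_b^2+\sigma_w^2\phi(0)^2$. The way this sum is split can decide on which side of the edge of chaos a network lies.

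**Theorem 4.** *Let $A\ge7$, $\phi(x)=\min(\max(x,0),1)$ and $\tilde\phi=\sqrt{A^2+\phi^2}$. The ensembles $(\phi,A^2,A^3)$ and $(\tilde\phi,A^2,0)$ are admissible, have non-decreasing activations, and satisfy $T_N=\tilde T_N$ for all $N$. Yet, for every architecture and all inputs with $q_0\in I$,*

$$\mathbb E\,\Gamma_L\ge(A/3)^L,\qquad \mathbb E\,\tilde\Gamma_L\le(2A)^{-L}.$$

*Moreover, $\Gamma_L\ge(A/6)^L$ with probability at least $1-\sum_{l=1}^L e^{-N_l/(90A^3)}$.*

Thus, over all non-decreasing activations, which is the setting of Burkholz and Dubatovka (2018), no spectral property of the operators can distinguish exploding from vanishing gradients. By Theorems 1 and 2, this splitting is the only obstruction among admissible ensembles that are not of ReLU type.

### 4.2 Finitely many architectures

Theorems 1 and 3 use infinitely many operators. The leading eigenvalues of finitely many do not suffice, even for activations that vanish at zero.

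**Theorem 5.** *Fix finitely many pairs $(\sigma_w,\sigma_b)\in(0,\infty)^2$, finitely many architectures, $\varepsilon>0$ and $R>1$. There are smooth, odd, strictly increasing activations $\phi_0,\phi_1$, uniformly within $\varepsilon$ of $\tanh$, such that the following holds for each listed pair.*

1. *Both ensembles are admissible.*
2. *For each listed architecture, the two operators $T_{\mathbf N}$ have exactly the same eigenvalues of modulus at least $\varepsilon$.*
3. *For every architecture and all inputs with $q_0\in I$, we have $\mathbb E\,\Gamma_L\le((1+\varepsilon)\sigma_w)^{2L}$ for $\phi_0$, and $\mathbb E\,\Gamma_L\ge R^L$ for $\phi_1$.*

For $\sigma_w<1$ and small $\varepsilon$, gradients vanish in mean square for one activation and explode for the other.

## 5 Discussion

We have classified the admissible ensembles with equal forgetting rates. Outside the ReLU type, the finite-width corrections to the mean field rate encode the whole transition operator up to scaling. They also encode the law of the Jacobian spectrum up to one scalar, the share of $\Psi(0)$ that comes from the bias. This scalar is fixed when $\phi(0)=0$, and otherwise it can be decisive.

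These are statements about exact information. They provide no stable reconstruction procedure and make no claim about training dynamics. Theorem 1 also does not cover ensembles with $\Psi(0)=0$, or activations such as GELU. We do not know whether two widths in arbitrary order, or constant-width architectures alone, would suffice in Theorem 1.

## Supplementary material

### A Preliminaries

Let $\gamma_q(h)=(2\pi q)^{-N/2}e^{-|h|^2/(2q)}$ and $\bar\Psi(h)=N^{-1}\sum_i\Psi(h_i)$. The operator $T_N$ is the adjoint of

$$P_Nf(q)=\mathbb E f(F_N(q))=\int_{\mathbb R^N}\gamma_q(h)\,f(\bar\Psi(h))\,dh,\tag{2}$$

and $T_{\mathbf N}$ is the adjoint of $P_{\mathbf N}=P_{N_1}\cdots P_{N_L}$. If $f\circ\bar\Psi$ is polynomially bounded, then $P_Nf$ is analytic for $\operatorname{Re}q>0$. In particular, $V$ and the cumulants $c_j(q)$ of $\Psi(\sqrt qZ)$ are real analytic on $(0,\infty)$.

The first lemma uses the standard device of letting a transfer operator act on holomorphic functions (Ruelle, 1976).

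**Lemma 1.** *Let $\Psi$ be continuous, bounded and non-constant, with $\inf\Psi>0$. Let $\Omega\supset I$ be an open disc whose closure lies in $\{\operatorname{Re}q>0\}$.*

1. *$T_{\mathbf N}$ is compact. Its non-zero eigenvalues are those of $P_{\mathbf N}$ on $C(I)$, on $C^1(I)$, and on the Hardy space $H^2(\Omega)$.*
2. *On $H^2(\Omega)$, $P_{\mathbf N}$ depends analytically on $\Psi$ in the supremum norm.*
3. *The eigenvalues of $T_N$ are absolutely summable, with sum $\int\gamma_{\bar\Psi(h)}(h)\,dh$.*

*Proof.* We have $\sup_{q\in\Omega}|\gamma_q(h)|\le Ce^{-c|h|^2}$. Hence $P_N$ maps $C(I)$ boundedly into $H^2(\Omega)$, which embeds compactly in $C^1(I)$. Generalised eigenfunctions for non-zero eigenvalues lie in the range of the operator, and a compact operator shares its eigenvalues with its adjoint. This proves the first claim.

On $H^2(\Omega)$, Equation (2) is an integral of the rank one operators $f\mapsto f(\bar\Psi(h))\,\gamma_\bullet(h)$, and it converges absolutely in trace norm. Point evaluations depend holomorphically on the point, which gives the second claim. The trace equals $\int\gamma_{\bar\Psi(h)}(h)\,dh$. By Lidskii's theorem, the trace of a trace class operator on a Hilbert space is the sum of its eigenvalues (Simon, 2005). ∎

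For an admissible ensemble, $q\mapsto F_N(q)$ is non-decreasing, with Lipschitz constant at most $C\sum_iZ_i^2/N$. At each fixed $q>0$, it is almost surely differentiable. Hence, for $f\in C^1(I)$ with bounded derivative,

$$(P_Nf)'=Q_Nf',\qquad\text{where}\quad Q_Ng(q)=\mathbb E\big[F_N'(q)\,g(F_N(q))\big].$$

The $Q_N$ are positive operators on the space $C_b(I)$ of bounded continuous functions, and their norms are bounded uniformly in $N$. Put $Q_{\mathbf N}=Q_{N_1}\cdots Q_{N_L}$.

**Lemma 2.** *For an admissible ensemble, $\lambda(\mathbf N)$ is the spectral radius of $Q_{\mathbf N}$. If $\Psi$ is bounded, it is the second largest modulus of the eigenvalues of $T_{\mathbf N}$.*

*Proof.* Since the random maps are non-decreasing, $W_1(T_{\mathbf N}\delta_q,T_{\mathbf N}\delta_{q'})=\int_q^{q'}Q_{\mathbf N}1$ for $q<q'$. Integrating over couplings shows that the $W_1$-Lipschitz constant of $T_{\mathbf N}$ is $\|Q_{\mathbf N}1\|_\infty=\|Q_{\mathbf N}\|$. Applying this to powers proves the first claim.

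For compact $I$, differentiation identifies $Q_{\mathbf N}$ with $P_{\mathbf N}$ on $C^1(I)$ modulo constants. Taking this quotient removes one copy of the leading eigenvalue $1$. ∎

We also need the standard Gaussian recursion for a perturbation (see, e.g., Caesar, 2026). Condition on the layers up to $l-1$ and write $q=q_{l-1}$. Then

$$\Gamma_l=\sigma_w^2\,\Gamma_{l-1}\,\frac1{N_l}\sum_{i=1}^{N_l}\phi'(\sqrt qZ_i)^2U_i^2,\tag{3}$$

where $(Z_i,U_i)$ are independent pairs of jointly normal standard variables. By Cauchy–Schwarz, their correlation $\eta$ satisfies $\eta^2\le1-\sigma_b^2/q$. Therefore,

$$\mathbb E[U_i^2\mid Z_i]=\eta^2Z_i^2+1-\eta^2\ \ge\ \sigma_b^2/q.\tag{4}$$

For ReLU type with $\phi(0)=0$, the symmetry $(Z_i,U_i)\mapsto(-Z_i,-U_i)$ in Equation (3) gives $\mathbb E\,\Gamma_L=((a_++a_-)/2)^L=\mu^L$, as stated in Section 3.2.1.

### B Proof of Theorem 1

Equivalent ensembles have operators that are conjugate under $q\mapsto sq$, so their rates agree. For ReLU type, $Q_N1=\mu$, and hence $\lambda(\mathbf N)=\mu^L$. This proves sufficiency. From now on, assume that the rates agree.

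By Assumptions 1, $V'>0$, $0<\mu<1$, and the iterates $V^n$ converge to $q^*$ locally uniformly. By the theorem of Koenigs (1884), the limit $\kappa=\lim_n\mu^{-n}(V^n-q^*)$ exists and is analytic near $q^*$, with $\kappa(q^*)=0$, $\kappa'(q^*)=1$ and

$$\kappa\circ V=\mu\kappa.\tag{5}$$

Equation (5) extends $\kappa$ to a real analytic function on $(0,\infty)$ with $\kappa'>0$. If $\Psi$ is bounded, then $\kappa$ is bounded, because $V$ takes values in the compact set $I$. If $\Psi_\pm$ are concave, then $\kappa$ is a limit of concave functions and thus concave. In both cases, $\kappa'$ is bounded on $I$. Define

$$\ell(f)=\frac{f'(q^*)}{\kappa'(q^*)},\qquad B(\mathbf N)=\ell(P_{\mathbf N}\kappa)>0.$$

Multiplying $\kappa$ by a non-zero constant does not change $B$.

**Step 1: The rates determine $\mu$ and $B$.** Let $(M^n,\mathbf N)$ consist of $n$ layers of width $M$, followed by $\mathbf N$. We claim that

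$$\lim_{n\to\infty}\ \limsup_{M\to\infty}\ \big|\mu^{-n}\lambda(M^n,\mathbf N)-B(\mathbf N)\big|=0.\tag{6}$$

Both $F_M(q)$ and $F_M'(q)$ have variance $O(1/M)$, locally uniformly in $q$. Hence, if $g_M\to g$ locally uniformly and the $g_M$ are bounded in $C_b(I)$, then $Q_Mg_M\to V'\cdot(g\circ V)$ locally uniformly. By iteration and Equation (5),

$$\mu^{-n}Q_M^ng\ \longrightarrow\ \kappa'\cdot\big((g/\kappa')\circ V^n\big)\qquad(M\to\infty).$$

Write $Q=Q_M^nQ_{\mathbf N}$. Letting first $M$ and then $n$ tend to infinity, we obtain for each $g\in C_b(I)$

$$\frac{Qg}{\mu^n\kappa'}\ \longrightarrow\ \frac{Q_{\mathbf N}g(q^*)}{\kappa'(q^*)}\qquad\text{locally uniformly on }I.\tag{7}$$

Since $Q$ is positive, its spectral radius is at most $\theta$ if $Qg\le\theta g$ for some $g$ with $\inf g>0$. It is at least $\theta$ if $Qg\ge\theta g$ for some non-zero $g\ge0$. For compact $I$, the choice $g=\kappa'$ therefore proves Equation (6).

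Otherwise, the maps $F_N$ are concave and non-decreasing, so $Q$ preserves non-negative non-increasing functions. For large $K$, we use

$$g^-(q)=\kappa'(q)\min\{1,(K-q)_+\},\qquad g^+(q)=\kappa'(\min\{q,K\}).$$

An inequality $Qg^-\ge\theta g^-$ needs to be checked only for $q\le K$, since $g^-$ vanishes beyond $K$. The same holds for $Qg^+\le\theta g^+$, since beyond $K$ the left side is non-increasing and the right side is constant. For $q\le K$, we have $g^-\le\kappa'=g^+$. Equation (7) thus places $\mu^{-n}\lambda(M^n,\mathbf N)$ asymptotically between the two numbers $Q_{\mathbf N}g^\pm(q^*)/\kappa'(q^*)$. Both tend to $B(\mathbf N)$ as $K\to\infty$, by dominated convergence. This proves Equation (6).

Taking $M\in\mathcal W$, we conclude that $\mu=\tilde\mu$, and that $B(\mathbf N)=\tilde B(\mathbf N)$ whenever the widths lie in $\mathcal W$.

**Step 2: Expansion in the inverse widths.** Put $D_0f=f\circ V$. For $r\ge1$, put

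$$D_rf(q)=\sum_{j=r+1}^{2r}\frac{f^{(j)}(V(q))}{j!}\sum_{\pi}\prod_{E\in\pi}c_{|E|}(q),\tag{8}$$

where $\pi$ runs over the partitions of $\{1,\dots,j\}$ into $j-r$ blocks of size at least two. In particular, $D_1f=\frac12c_2\cdot(f''\circ V)$. The $j$-th cumulant of $F_N(q)$ is $N^{1-j}c_j(q)$. For a polynomial $f$, the moment-cumulant formula therefore gives the finite sum $P_Nf=\sum_rN^{-r}D_rf$.

For smooth Lipschitz $f$ on $I$ and all integers $m,n\ge0$, we claim that

$$(P_Nf)^{(m)}(q^*)=\sum_{r=0}^nN^{-r}(D_rf)^{(m)}(q^*)+O(N^{-n-1}).\tag{9}$$

Let $p=2(m+n+1)$. After subtracting a Taylor polynomial, we may assume $|f(y)|\le C|y-q^*|^p$ on $I$. Then the sum on the right vanishes. At $q=q^*$, the ratio $\partial_q^m\gamma_q/\gamma_q$ is a polynomial of degree $m$ in $N$ and $|h|^2$, so its $L^2(\gamma_{q^*})$ norm is $O(N^m)$. Moreover, $\mathbb E|F_N(q^*)-q^*|^{2p}=O(N^{-p})$. Equation (2) and Cauchy–Schwarz bound the left side by $O(N^{m-p/2})=O(N^{-n-1})$, as claimed.

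Since $V(q^*)=q^*$, each functional $\ell D_{r_1}\cdots D_{r_i}$ involves only finitely many derivatives at $q^*$. In the identity $B(\mathbf N)=\tilde B(\mathbf N)$, we can therefore let $N_1\to\infty$ within $\mathcal W$, compare coefficients by Equation (9), and continue with $N_2,\dots,N_L$. This gives

$$\ell(D_{r_1}\cdots D_{r_L}\kappa)=\tilde\ell(\tilde D_{r_1}\cdots\tilde D_{r_L}\tilde\kappa)\qquad\text{for all }L\text{ and all }r_i\ge0.\tag{10}$$

**Step 3: Closed paths have equal weights.** Near $q^*$, we use the coordinate $z=\kappa(q)$. Then $\ell$ extracts the coefficient of $z$, and $D_0z^k=\mu^kz^k$. For $r\ge1$, the chain rule and Equation (5) give

$$D_rz^k=\sum_{i=1}^{2r}e_{r,i}(z)\,k(k-1)\cdots(k-i+1)\,(\mu z)^{k-i},$$

with analytic functions $e_{r,i}$ that do not depend on $k$. Hence

$$D_rz^k=\mu^k\sum_{m\ge-2r}p_{r,m}(k)\,z^{k+m},$$

where each $p_{r,m}$ is a polynomial. Specifically, $p_{1,-2}(k)=k(k-1)\,c_2(q^*)\kappa'(q^*)^2/(2\mu^2)$. Since $c_2(q^*)>0$, we can rescale $\kappa$ and $\tilde\kappa$ by positive constants so that

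$$p_{1,-2}(k)=\tilde p_{1,-2}(k)=k(k-1).\tag{11}$$

A *path* is a sequence $k_0,\dots,k_L$ of positive integers, together with labels $r_1,\dots,r_L\ge1$ such that $k_i-k_{i-1}\ge-2r_i$. Its *weight* is $w=\prod_ip_{r_i,\,k_i-k_{i-1}}(k_{i-1})$. Because $D_r1=0$ for $r\ge1$,

$$\ell\big(D_{r_L}D_0^{n_{L-1}}D_{r_{L-1}}\cdots D_0^{n_1}D_{r_1}z\big)=\mu\sum w\prod_{i=1}^{L-1}\mu^{(n_i+1)k_i}.$$

The sum runs over the paths from $1$ to $1$ with the given labels. It is finite, since step $i$ descends by at most $2r_i$. For distinct $(k_1,\dots,k_{L-1})$, the products on the right are linearly independent functions of $(n_1,\dots,n_{L-1})$. By Equation (10), every path from $1$ to $1$ thus has the same weight in both ensembles.

**Step 4: Outside the ReLU type, there are enough paths.** If both ensembles are of ReLU type, Step 1 completes the proof. By symmetry, we may assume that the first one is not. Let $\mathcal K$ be the set of $k\ge1$ with $p_{r,k-1}(1)\ne0$ for some $r\geq1$. We claim that $\mathcal K$ is unbounded.

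Suppose that it is bounded by $d\ge1$. Then, for every $r\ge1$, there is a polynomial $R_r$ of degree at most $d$ with $D_r\kappa=R_r(\kappa)$. This identity holds near $q^*$, and by analyticity on all of $(0,\infty)$.

We examine it as $q\downarrow0$. Put $\beta=\Psi(0)>0$. The variable $(\Psi(\sqrt qZ)-\beta)/q$ is bounded by $CZ^2$ and converges to $Y=a_{\operatorname{sgn}Z}Z^2$. With $y_j$ denoting the cumulants of $Y$, it follows that

$$V(q)=\beta+q\,(y_1+o(1)),\qquad c_j(q)=q^j(y_j+o(1))\quad(j\ge2).$$

All $y_j$ are positive. Indeed, with $u_\pm=\sqrt{1-2a_\pm t}$, we have $\mathbb Ee^{tY}=(u_+^{-1}+u_-^{-1})/2$, and differentiation yields

$$\sum_{j\ge1}\frac{y_jt^j}{(j-1)!}=t\frac{d}{dt}\log\mathbb Ee^{tY}=\frac12\Big(\frac1{u_+^2}+\frac1{u_-^2}-\frac1{u_+u_-}-1\Big).$$

The coefficient of $t^j$ in $u_+^{-2}+u_-^{-2}$ is $2^j(a_+^j+a_-^j)$. In $(u_+u_-)^{-1}$, it is $2^j\sum_i\omega_i\omega_{j-i}a_+^ia_-^{j-i}$, where $\omega_i=4^{-i}\binom{2i}{i}$ and $\sum_i\omega_i\omega_{j-i}=1$. Pairing $i$ with $j-i$ bounds the latter coefficient by $2^{j-1}(a_+^j+a_-^j)$. Hence $y_j>0$.

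Since $\kappa$ is analytic at $\beta$, Equations (5) and (8) now give

$$\kappa(q)=\frac{\kappa(\beta)}{\mu}+q\Big(\frac{\kappa'(\beta)y_1}{\mu}+o(1)\Big),\qquad D_r\kappa(q)=q^{r+1}\Big(\frac{y_{r+1}\,\kappa^{(r+1)}(\beta)}{(r+1)!}+o(1)\Big).$$

Thus, $R_r$ has a zero of order at least $r+1$ at $\kappa(\beta)/\mu$. For $r\ge d$, this forces $R_r=0$, and therefore $\kappa^{(r+1)}(\beta)=0$. So $\kappa$ is a polynomial.

If $\Psi$ is bounded, this is impossible, because $\kappa$ is bounded and strictly increasing on $(0,\infty)$. In the concave case, $\kappa$ is a concave increasing polynomial on $(0,\infty)$ and hence affine. By Equation (5), $V$ is affine too. But $V$ is the average of the concave functions $q\mapsto\Psi_{\operatorname{sgn}Z}(qZ^2)$, so almost all of these are affine. The ensemble is then of ReLU type, a contradiction. This proves the claim.

It follows that every odd $k$ can be reached from $1$ by a path of non-zero weight. By Equation (11), we can descend in steps of two, so it suffices to reach arbitrarily large odd numbers. If $\mathcal K$ contains such numbers, we are done. Otherwise, $\mathcal K$ contains arbitrarily large even numbers. Any one of them provides a non-zero polynomial $p_{r,m}$ with $m$ odd. This polynomial does not vanish at large even $k\in\mathcal K$, and the step from $k$ to $k+m$ reaches a large odd number.

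**Step 5: The operators $D_r$ coincide.** For odd $k$, take a path from $1$ to $k$ with non-zero weight and close it by descending in steps of two. By Step 3 and Equation (11), the path from $1$ to $k$ has the same weight in both ensembles. Any path between odd numbers can be completed to a path from $1$ to $1$ by attaching such a path at its start and a descent at its end. Hence all paths between odd numbers have the same weight in both ensembles.

For even $m$, one-step paths give $p_{r,m}(k)=\tilde p_{r,m}(k)$ for all large odd $k$. So these polynomials are identical. For odd $m$ and $m'$, two-step paths similarly give the polynomial identity

$$p_{r,m}(k)\,p_{r',m'}(k+m)=\tilde p_{r,m}(k)\,\tilde p_{r',m'}(k+m).\tag{12}$$

First take $(r',m')=(r,m)$. Either both $p_{r,m}$ and $\tilde p_{r,m}$ vanish identically, or their ratio $g$ satisfies $g(k)g(k+m)=1$. In the second case, $g$ is a rational function with period $2m\neq0$. It is therefore constant and equal to $\pm1$. By Equation (12), the sign is the same for all non-zero $p_{r,m}$ with odd $m$.

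Replacing $\tilde\kappa$ by $-\tilde\kappa$ multiplies $\tilde p_{r,m}$ by $(-1)^m$. After this replacement, if needed, $p_{r,m}=\tilde p_{r,m}$ for all $r$ and $m$. So $D_r$ and $\tilde D_r$ coincide in the coordinate $z$. With $H=\tilde\kappa^{-1}\circ\kappa$, this means that near $q^*$

$$D_r(f\circ H)=(\tilde D_rf)\circ H\qquad\text{for all analytic }f\text{ and all }r\ge0.\tag{13}$$

**Step 6: The change of variable is a scaling.** Take $r=1$ and $f(y)=y$ in Equation (13). This gives $c_2\cdot(H''\circ V)=0$, so $H(q)=sq+t$ with $s\neq0$. The choices $r=0$, $f(y)=y$ and $r=1$, $f(y)=y^2$ then give

$$\tilde V(sq+t)=sV(q)+t,\qquad \tilde c_2(sq+t)=s^2c_2(q).$$

By analyticity, both identities hold on the whole interval $\{q>0: sq+t>0\}$. The variances $c_2$ and $\tilde c_2$ are positive on $(0,\infty)$ and tend to zero at $0$. If $t>0$, letting $q\downarrow0$ gives $\tilde c_2(t)=0$. If $t<0$, then $s>0$, and letting $q\downarrow-t/s$ gives $c_2(-t/s)=0$. Both are impossible, so $t=0$ and $s>0$.

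Consequently, $\mathbb E\,\tilde\Psi(\sqrt{sq}Z)^j=s^j\,\mathbb E\,\Psi(\sqrt qZ)^j$ for $j=1,2$ and all $q>0$. Uniqueness of the Laplace transform, in the variable $1/(2q)$, and continuity yield

$$\tilde\Psi(\sqrt sx)^j+\tilde\Psi(-\sqrt sx)^j=s^j\big(\Psi(x)^j+\Psi(-x)^j\big),\qquad j=1,2.$$

An unordered pair of numbers is determined by its sum and its sum of squares. This proves Equation (1). ∎

### C Proof of Theorem 2

The coupling uses sign symmetry, which Hanin and Nica (2020) exploit for ReLUs. Put $\hat\phi(x)=\tilde\phi(\sqrt sx)/\alpha$. Take a network from $(\hat\phi,\sigma_w,\sigma_b)$. Multiply its weights by $\tilde\sigma_w/\sigma_w$, its biases by $\sqrt s$ and its input by $\alpha$, and replace $\hat\phi$ by $\tilde\phi$. The result is a network from the second ensemble, with all signals multiplied by $\alpha$ and with the same Jacobian. It remains to compare $\hat\phi$ with $\phi$.

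By Equation (1) and $\tilde\sigma_b^2=s\sigma_b^2$, the pairs $\{\hat\phi(\pm x)^2\}$ and $\{\phi(\pm x)^2\}$ coincide. Hence there are measurable functions $\epsilon,\vartheta:\mathbb R\to\{\pm1\}$, with $\epsilon$ even, such that

$$\hat\phi(\epsilon(x)x)=\vartheta(x)\phi(x).$$

Two Lipschitz functions that agree on a set have equal derivatives almost everywhere on that set. We apply this to the four sets on which $(\epsilon,\vartheta)$ is constant and obtain $\epsilon(x)\hat\phi'(\epsilon(x)x)=\vartheta(x)\phi'(x)$ for almost all $x$.

Given the first network, let $E_l=\operatorname{diag}\epsilon(\mathbf h^{(l)})$, $S_l=\operatorname{diag}\vartheta(\mathbf h^{(l)})$ and $S_0=\mathrm{Id}$. Define

$$\hat{\mathbf W}^{(l)}=E_l\mathbf W^{(l)}S_{l-1},\qquad \hat{\mathbf b}^{(l)}=E_l\mathbf b^{(l)}.$$

Condition on the earlier layers. Then $E_l$ multiplies each row of $(\mathbf W^{(l)},\mathbf b^{(l)})$ by a sign that is an even function of that row, which preserves its symmetric law. The matrix $S_{l-1}$ is fixed under the conditioning and preserves the law as well. So the new parameters have the required joint distribution.

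By induction, $\hat{\mathbf h}^{(l)}=E_l\mathbf h^{(l)}$ and $\hat{\mathbf x}^{(l)}=S_l\mathbf x^{(l)}$. All $q_l$ are positive, so the pre-activations have densities. Thus, almost surely,

$$\operatorname{diag}\hat\phi'(\hat{\mathbf h}^{(l)})\,\hat{\mathbf W}^{(l)}=S_l\operatorname{diag}\phi'(\mathbf h^{(l)})\,\mathbf W^{(l)}S_{l-1}.$$

The product over all layers telescopes to $\hat J=S_LJ$. ∎

### D Proof of Theorem 3

Put $Y(h)=N^{-1}\sum_i\phi(h_i)^2$, and let $M$ bound both $\phi^2$ and $\tilde\phi^2$. By Lemma 1, the sum of the eigenvalues at $\sigma_b^2=y$ and $\sigma_w^2=w$ is

$$\tau(y,w)=\int\gamma_{y+wY(h)}(h)\,dh.$$

This function and $\tilde\tau$ are real analytic on the connected set $\{y>0,\ y+wM>0\}$. They agree on an open subset, hence everywhere, including near $w=0$.

Let $\nu_y$ be the law of $Y(h)$ under $\gamma_y$, and let $m_j(y)$ be its $j$-th moment. Then

$$\partial_w^j\tau(y,0)=\int Y(h)^j\,\partial_y^j\gamma_y(h)\,dh=m_j^{(j)}(y).$$

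So $m_j-\tilde m_j$ is a polynomial in $y$. It is bounded on $(0,\infty)$ and therefore constant. Letting $y\downarrow0$ identifies the constant as $\phi(0)^{2j}-\tilde\phi(0)^{2j}$. Moments determine finite signed measures on $[0,M]$, so

$$\nu_y-\tilde\nu_y=\delta_{\phi(0)^2}-\delta_{\tilde\phi(0)^2}.$$

If the two points were different, $\nu_y$ would be a point mass and $\phi^2$ would be constant. Hence $\nu_y=\tilde\nu_y$ for all $y>0$. Comparing means and variances gives $\mathbb E\,\phi(\sqrt yZ)^{2j}=\mathbb E\,\tilde\phi(\sqrt yZ)^{2j}$ for $j=1,2$. We conclude as in Step 6 above. ∎

### E Proof of Theorem 4

Both ensembles have $\Psi=A^6+A^4\phi^2$, so their operators coincide and $I=[A^6,A^6+A^4]$. The functions $\Psi_+(t)=A^6+A^4\min(t,1)$ and $\Psi_-(t)=A^6$ satisfy Assumptions 1(a) and (b). Condition (c) holds because $V$ is bounded and concave with $V(0)>0$.

For $q\in I$ and $A\ge7$, the event $G=\{0<\sqrt qZ<1\}$ satisfies

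$$0.39\,A^{-3}\le\mathbb P(G)\le0.4\,A^{-3}.$$

Let $(Z,U)$ be a pair as in Equation (3), and put $\xi=\mathbf 1_GU^2$. On $G$, we have $|Z|\le1$, so $\mathbb E[U^2\mid Z]\le1$ and $\mathbb E[U^4\mid Z]\le3-2\eta^4\le3$. In both ensembles, therefore, $\mathbb E\xi\le0.4A^{-3}$ and $\mathbb E\xi^2\le1.2A^{-3}$.

In the second ensemble, $\tilde\phi'^2\le A^{-2}\mathbf 1_{(0,1)}$ almost everywhere. By Equation (3), each layer multiplies the gain in conditional expectation by at most $A^4\cdot A^{-2}\cdot0.4A^{-3}\le1/(2A)$.

In the first ensemble, $\phi'^2=\mathbf 1_{(0,1)}$ almost everywhere and $\sigma_b^2/q\ge49/50$. Equation (4) gives $\mathbb E\xi\ge1/(3A^3)$, so the corresponding factor is at least $A/3$.

Finally, we use $e^{-x}\le1-x+x^2/2$ for $x\ge0$ in Chernoff's bound. For independent copies $\xi_i$ of $\xi$, this gives

$$\mathbb P\Big(\frac1N\sum_{i=1}^N\xi_i\le\frac{\mathbb E\xi}{2}\Big)\le\exp\Big(-\frac{N(\mathbb E\xi)^2}{8\,\mathbb E\xi^2}\Big)\le e^{-N/(90A^3)}.$$

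Outside this event, the layer multiplies the gain by at least $A/6$. A union bound over the layers completes the proof. ∎

### F Proof of Theorem 5

Let $\mathcal E_0$ be the space of smooth odd functions with compact support in $\mathbb R\setminus\{0\}$, and let $\mathcal E$ be its closure in the supremum norm. We consider the activations $\tanh+u$ with $u\in\mathcal E$.

**The spectral data.** Choose a circle about $0$ of radius less than $\varepsilon$ that avoids the spectra of all listed operators at $u=0$. Let $u$ range over a small ball $\mathcal U\subset\mathcal E$ about $0$. By Lemma 1 and the contour integral formula for spectral projections, each listed operator then has a constant number of eigenvalues outside the circle. The monic polynomial with these roots has real coefficients that are analytic in $u$. We collect all these coefficients in an analytic map $G:\mathcal U\to\mathbb R^m$.

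By Equation (2), $V$ depends continuously on $u$ in $C^1$ on compact subsets of $(0,\infty)$. All its fixed points stay in one such compact set. After shrinking $\mathcal U$, Assumption 1(c) therefore holds throughout. If $u\in\mathcal E_0\cap\mathcal U$ and $\tanh+u$ is increasing, then (a) and (b) hold too, since the activation is smooth and equals $\tanh$ near zero and near infinity.

**Construction of $\phi_0$.** Let $d$ be the maximal rank of $DG$ on $\mathcal U$. By density, there are $u\in\mathcal E_0\cap\mathcal U$, directions $e_1,\dots,e_d\in\mathcal E_0$, and a map $G_1$ consisting of $d$ components of $G$, such that $\det(\partial_{e_j}G_1)\ne0$ at $u$. (If $d=0$, then $G$ is constant and no directions are needed.)

This determinant is analytic along the segment from $0$ to $u$. Hence it is non-zero at points $u_0=tu$ with $t>0$ arbitrarily small. We choose $t$ so small that $\phi_0=\tanh+u_0$ satisfies $\|u_0\|_\infty<\varepsilon/2$ and $0<\phi_0'\le1+\varepsilon$. Equation (3) then gives the upper bound on its gain.

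**Construction of $\phi_1$.** Near $u_0$, both $DG$ and $DG_1$ have rank $d$. By the constant rank theorem, $G$ is locally a function of $G_1$. The implicit function theorem thus provides, for every small $v\in\mathcal E$, numbers $t_j(v)$ with

$$G\Big(u_0+v+\sum_{j=1}^dt_j(v)e_j\Big)=G(u_0),\qquad t_j(v)\to0\quad\text{as }\|v\|_\infty\to0.$$

Choose $v_n\in\mathcal E_0$ supported in $\{1\le|x|\le2\}$ as follows. It rises from $0$ to $1/n$ on $[1,1+n^{-3}]$, and then decreases to $0$ with slope at least $-3/n$. Put

$$\phi_1=\phi_0+\sum_jt_j(v_n)e_j+v_n.$$

All perturbations are supported in a fixed compact set, on which $\phi_0'$ is bounded away from zero. For large $n$, both $\phi_1$ and $\phi_1-v_n$ therefore have positive derivative. Moreover, $\phi_1$ is then admissible, lies uniformly within $\varepsilon$ of $\tanh$, and has the same spectral data as $\phi_0$.

Finally, $\phi_1$ rises by at least $1/n$ on an interval of length $n^{-3}$. Cauchy–Schwarz gives $\int_1^2\phi_1'^2\ge n$. Hence $\mathbb E\,\phi_1'(\sqrt qZ)^2\ge cn$ for all $q\in I=[\sigma_b^2,\sigma_b^2+\sigma_w^2]$, where $c>0$ depends only on the listed pairs. By Equations (3) and (4), each layer multiplies the gain in conditional expectation by at least

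$$cn\,\frac{\sigma_w^2\sigma_b^2}{\sigma_b^2+\sigma_w^2}.$$

For large $n$, this exceeds $R$ for every listed pair. ∎
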